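# The sum of a linear and a linear fractional function on lattice points: test sets, proximity and solution methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what the pseudoconvexity of the sum of a linear and a linear fractional function implies when the variables are restricted to a lattice $\delta\mathbb Z^n$. The denominator is positive on the nonnegative orthant, and both its gradient and the linear term are rational. We prove that the function is pseudoconvex on the interior of the orthant if and only if every integer constraint matrix admits a finite test set, valid for all right-hand sides and all meshes $\delta$. This follows from a theorem on quasiconvex ratios of a quadratic function with rational Hessian and a positive affine function.

We then characterize the sums whose real and lattice optimal sets, when nonempty, lie within $O(\delta)$ of each other, uniformly in the right-hand side. They are exactly the convex transformable sums, and these are all the pseudoconvex ones except the pure ratios whose numerator and denominator have independent gradients. Our proximity bound adds a square root term to the classical one, and this term is sharp. Both conclusions can fail for pseudoconvex functions with two ratios. Finally, we give a sequential method for the integer problem.

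**Keywords:** Pseudoconvexity, fractional programming, integer programming, test sets, proximity.

**2020 Mathematics Subject Classification:** 90C32, 90C10, 26B25

## 1 Introduction

The sum of a linear and a linear fractional function combines an absolute criterion with a relative one. It occurs in transportation, location and investment models, where the goods are often indivisible. Its theory, however, has been developed mainly for real variables. The maximal domains of pseudoconvexity are described in [3]. Martein and Carosi [13] derived canonical forms for pseudoconvexity on the nonnegative orthant. They also showed how to minimize these forms over a polyhedron by scanning the levels of the denominator (see also [4]).

Recall that a differentiable function $F$ is *pseudoconvex* on an open convex set if $F(y)<F(x)$ implies $\nabla F(x)^T(y-x)<0$. It is *quasiconvex* if its sublevel sets are convex. It is *convex transformable* if $H\circ F$ is convex for some strictly increasing function $H$ on the range of $F$.

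What do the canonical forms of [13] guarantee on a lattice? Two properties are desirable. The first is the existence of a *test set*, that is, a fixed finite set of moves for which local optimality implies global optimality. The second is *proximity*: an integer optimum should lie within a bounded distance of a real one, however large the right-hand side is.

Test sets are known for linear objectives [8], for separable convex ones [14], for rational convex quadratics [9], and for quadratics satisfying sign conditions tied to the constraint matrix [11]. Proximity was proved for linear objectives by Cook, Gerards, Schrijver and Tardos [5] and for separable convex ones in [10, 15]. It fails for concave quadratics [6]. Recent work gives exact algorithms for indefinite integer quadratic problems [1] and for bound-constrained mixed-integer quadratic fractional problems [12]. To our knowledge, neither property has been characterized for the functions of [13].

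In Section 2 we recall the canonical forms, including their boundary cases, and we show that all of them except the pure ratio are convex transformable on the orthant. Section 3 contains the two main results.

- Finite test sets, valid for all meshes, characterize quasiconvexity on the orthant. This holds for every ratio of a quadratic function with rational Hessian and a positive affine function (Theorem 5). In particular it covers nonconvex quasiconvex quadratics.
- For the sum of a linear and a linear fractional function, proximity of order $\delta$ characterizes convex transformability (Theorem 10). The bound is explicit, and the term that it adds to the bound of [5] is sharp (Theorem 8 and Example 9).

The second result extends neither to a second ratio nor to general quadratic numerators (Example 11). In Section 4 we combine the two results in an integer version of the level method of [13].

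## 2 Statement of the problem and preliminary results

Let
$$f(x)=a^Tx+\frac{N(x)}{\theta(x)},\qquad N(x)=c^Tx+c_0,\qquad \theta(x)=d^Tx+d_0,$$
where $a\in\mathbb Q^n$, $c\in\mathbb R^n$, $c_0\in\mathbb R$, $d\in\mathbb Z^n_+\setminus\{0\}$ and $d_0>0$. A rational $d$ can always be scaled to an integer one. For $A\in\mathbb Z^{m\times n}$, $b\in\mathbb R^m$ and $\delta>0$, consider the problems
$$P:\ \inf_{x\in S}f(x),\qquad P_\delta:\ \inf_{x\in S\cap\delta\mathbb Z^n}f(x),\qquad S=\{x\in\mathbb R^n_+:Ax\le b\}.$$
The polyhedron $S$ may be unbounded. Throughout, *pseudoconvex* means pseudoconvex on the open orthant $\mathbb R^n_{++}$.

For a direction $g$ with $d^Tg\ne0$, set
$$p_g=\frac{a^Tg}{d^Tg},\qquad q_g=\frac{c^Tg}{d^Tg},\qquad K_g=N-q_g\theta .$$
On every line parallel to $g$ the function $K_g$ is constant, and
$$f=\text{const}+p_g\theta+\frac{K_g}{\theta}.\tag{1}$$

We also consider the larger class of functions
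$$F=\frac QL,\qquad Q(x)=x^TBx+\text{affine terms},\tag{2}$$
where $B$ is symmetric and $L$ is affine, possibly constant, and positive on $\mathbb R^n_+$. The function $f$ corresponds to $L=\theta$ and $B=\frac12(ad^T+da^T)$. The parametric function of Dinkelbach [7] satisfies
$$Q(x+y)-F(x)L(x+y)=L(x)\nabla F(x)^Ty+y^TBy.\tag{3}$$
For $x,x+y\in\mathbb R^n_+$, this quantity has the sign of $F(x+y)-F(x)$.

**Lemma 1** *If $F$ is quasiconvex on $\mathbb R^n_+$ and $y^TBy<0$, then $\nabla F^Ty$ has no zero in $\mathbb R^n_{++}$. Consequently it does not take both signs on $\mathbb R^n_+$.*

*Proof.* By (3), an interior zero would be a strict local maximum of $F$ on a line parallel to $y$. □

The following forms are those of [3, 13]. We include a short proof because we need the boundary cases and the equivalence with quasiconvexity.

**Theorem 2** *The function $f$ is quasiconvex on $\mathbb R^n_+$ if and only if it is pseudoconvex. This happens if and only if, up to an additive constant, it has one of the following forms, with $u$ affine:*

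*I) $f=\alpha\theta+u/\theta$, where $\alpha\ge0$ and $\nabla u,d$ are linearly independent;*

*II) $f=u+\kappa/\theta$, where $\kappa\ge0$;*

*III) $f=\alpha\theta+\kappa/\theta$, where $\kappa<0$ and either $\alpha\ge0$ or $\alpha d_0^2\le\kappa$;*

*IV) $f=(1+\beta/\theta)u$, where $\beta\ne0$, $\nabla u,d$ are linearly independent, $\beta u\ge0$ on $\mathbb R^n_+$ and $d_0+\beta\ge0$.*

*Proof.* Let $f$ be quasiconvex and let $x\in\mathbb R^n_{++}$. By Lemma 1, we have $a^Tg\ge0$ whenever $d^Tg=1$ and $\nabla f(x)^Tg=0$, that is, whenever
$$d^Tg=1,\qquad(\theta(x)a+c)^Tg=N(x)/\theta(x).\tag{4}$$
Hence $a,c,d$ are linearly dependent.

Suppose first that $a=\alpha d$. If $c,d$ are independent, then (4) is solvable, so $\alpha\ge0$ and we obtain form I. Otherwise $f=\alpha\theta+\kappa/\theta+\text{const}$. For $\kappa\ge0$ this is form II. For $\kappa<0$ it is strictly concave in $\theta$, so it must be monotone on $[d_0,\infty)$, which gives form III.

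Suppose next that $a,d$ are independent. Write $c=\beta a+\gamma d$ and $\kappa=c_0-\gamma d_0$. The second equation of (4) becomes $(\theta+\beta)a^Tg=(\beta a^Tx+\kappa)/\theta$. Therefore
$$(\theta+\beta)(\beta a^Tx+\kappa)\ge0\quad\text{on }\mathbb R^n_{++}.$$
For $\beta=0$ we obtain form II. For $\beta\neq0$ the two factors have independent gradients, so the product would change sign if either factor vanished in $\mathbb R^n_{++}$. Since $\theta$ is unbounded above, both factors are positive there. This is form IV, with $u=a^Tx+\kappa/\beta$.

Conversely, let $f$ have one of the four forms. Fix $z\in\mathbb R^n_{++}$ and put $\lambda=f(z)$. On $\mathbb R^n_{++}$, the function $f-\lambda$ is the product of a positive smooth function and, respectively,
$$\Phi=u+\alpha\theta^2-\lambda\theta,\qquad \Phi=f-\lambda,\qquad \Phi=\pm(\theta-\theta(z)),\qquad \Phi=u-\lambda+\frac{\lambda\beta}{\theta+\beta}.\tag{5}$$
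In the last case $\lambda\beta\ge0$. Thus $\Phi$ is always an affine function plus a convex function of $\theta$, and $\Phi(z)=0$. If $f(x)<f(z)$, then $\nabla\Phi(z)^T(x-z)<0$, and $\nabla f(z)$ is a positive multiple of $\nabla\Phi(z)$. So $f$ is pseudoconvex. It is then quasiconvex on $\mathbb R^n_{++}$, and on $\mathbb R^n_+$ by continuity. □

We call a pseudoconvex $f$ *regular* if $\alpha d_0^2\ne\kappa$ in form III, and if $u(0)\ne0$ and $d_0+\beta>0$ in form IV. Forms I and II are always regular. The regular functions are exactly those listed in [13, Theorem 2]. For them, the factorization (5) holds on $\mathbb R^n_+$ for every $z\in\mathbb R^n_+$.

We call $f$ a *pure ratio* if $a=0$ and $c,d$ are linearly independent. This is form I with $\alpha=0$. It is classical that such ratios are not convex transformable, and the second order argument below is the standard one for this question (see [2]).

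**Theorem 3** *The function $f$ is convex transformable on $\mathbb R^n_+$ if and only if it is pseudoconvex and not a pure ratio. In form I with $\alpha>0$, the function $\exp(f/(2\alpha d_0))$ is convex. In form IV, with additive constant zero, the function $\operatorname{sign}(\beta)\,|f|^{1+\beta/(2d_0)}$ is convex.*

*Proof.* Form II is convex, and form III is an increasing function of $\theta$ or of $-\theta$. For the other forms, let primes denote derivatives at an interior point in a direction $g$. Differentiating $\theta f=\theta\,a^Tx+N$ twice gives
$$f''=\frac{2\theta'}{\theta}(a^Tg-f').$$
In form I with $\alpha>0$, this yields
$$f''=\frac2\theta(\alpha\theta'^2-\theta'f')\ge-\frac{f'^2}{2\alpha d_0}.$$
In form IV we have $a^Tg=u'$, $u=\theta f/(\theta+\beta)$ and $\beta f>0$. With $s=\theta'/(\theta+\beta)$ we obtain
$$f''=\frac2\theta(\beta fs^2-\beta f's)\ge-\frac{\beta f'^2}{2d_0f}.$$
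The two proposed transformations are increasing, and $H''/H'$ equals $1/(2\alpha d_0)$ and $\beta/(2d_0f)$, respectively. Hence $H\circ f$ is convex on $\mathbb R^n_{++}$, and on $\mathbb R^n_+$ by continuity.

Conversely, let $H\circ f$ be convex. Then $f$ is quasiconvex, hence pseudoconvex. Suppose that it is a pure ratio, and choose $h$ with $d^Th=0$ and $c^Th=1$. Since $f(y+th)=f(y)+t/\theta(y)$, the function $H$ is convex near each point of $f(\mathbb R^n_{++})$. It therefore has a positive derivative at some such point $q$.

Choose interior points $y_1,y_2$ with $f(y_1)=f(y_2)=q$ and $\theta(y_1)\ne\theta(y_2)$. The midpoint of $y_1+th$ and $y_2-th$ has value $q$. So, for small $t$ of either sign,
$$2H(q)\le H\big(q+t/\theta(y_1)\big)+H\big(q-t/\theta(y_2)\big).$$
This contradicts $H'(q)>0$. □

We now fix the lattice notation. Let $M$ consist of the rows of $A$, the rows of the identity matrix and the row $d^T$. Write $y\sqsubseteq v$ if each entry of $My$ lies between $0$ and the corresponding entry of $Mv$. If $x,x+v\in S$ and $y\sqsubseteq v$, then $x+y$ and $x+v-y$ belong to $S$.

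The *Graver basis* $G$ is the set of $\sqsubseteq$-minimal elements of $\mathbb Z^n\setminus\{0\}$. It contains the set $C$ of *circuits*, the primitive integer vectors annihilated by $n-1$ independent rows of $M$. Let $\Delta$ be the largest absolute value of a subdeterminant of $M$, and let
$$D=\max_{g\in G}|d^Tg|.$$
We use two standard facts [5, 8].

- **(G)** The set $G$ is finite, and every $v\in\mathbb Z^n$ is a sum of vectors $g\in G$ with $g\sqsubseteq v$, repetitions being allowed. Every partial sum $y$ satisfies $y\sqsubseteq v$.
- **(C)** Every $v\in\mathbb R^n$ is a sum of at most $n$ vectors $\lambda_jg_j\sqsubseteq v$ with $\lambda_j>0$ and $g_j\in C$. Moreover, $\|g\|_\infty\le\Delta$ for $g\in C$.

## 3 Theoretical properties

A set $T\subseteq\mathbb Z^n$ is a *test set* for $F$ and $A$ if the following holds for all $b$ and all $\delta>0$. Whenever $z\in S\cap\delta\mathbb Z^n$ does not minimize $F$ on $S\cap\delta\mathbb Z^n$, some $v\in T$ satisfies $z+\delta v\in S$ and $F(z+\delta v)<F(z)$.

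Call $y$ a *proper part* of $v\in\mathbb Z^n$ if $y\in\mathbb Z^n\setminus\{0,v\}$ and $y\sqsubseteq v$. Our candidate test set is
$$T_B=\{v\in\mathbb Z^n\setminus\{0\}:\ y^TBy\ge0\ \text{ and }\ y^TB(v-y)<0\ \text{ for every proper part }y\text{ of }v\}.$$
For $B=0$ this is the Graver basis. The row $d^T$ of $M$ plays no role in the next two results and may be omitted there.

**Lemma 4** *For every rational symmetric matrix $B$, the set $T_B$ is finite.*

*Proof.* Suppose that $T_B$ is infinite, and decompose its elements by (G). We can choose a sequence of distinct elements $v_\nu$ such that the sign pattern of $Mv_\nu$ is constant and the multiplicity of each $g\in G$ is either constant or tends to infinity. Thus
$$v_\nu=w+\sum_{j\in J}n_{j\nu}g_j,\qquad J\ne\emptyset,\qquad n_{j\nu}\to\infty .$$
The vectors $w$ and $g_j$ lie in the closed pointed cone defined by the sign pattern. Hence any fixed nonzero vector of the form $\sum t_jg_j$ or $w+\sum t_jg_j$, with $t\in\mathbb Z_+^J$, is a proper part of $v_\nu$ for all large $\nu$.

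In particular, $g_j^TBv_\nu<g_j^TBg_j$ for all $j\in J$ and all large $\nu$. So the rational polyhedron
$$\Big\{t\in\mathbb R^J_+:\ g_j^TB\Big(w+\sum_it_ig_i\Big)\le g_j^TBg_j\ \text{ for all }j\in J\Big\}$$
is unbounded. Take a nonzero integer recession direction $t$, and put $h=\sum t_ig_i\ne0$. Then $g_j^TBh\le0$ for all $j$, and therefore $h^TBh\le0$.

Fix $\nu$ such that $h$ is a proper part of $v_\nu$. Then $h^TBv_\nu<h^TBh\le0$. For a large integer $s$, the vector $y=v_\nu+sh$ therefore satisfies $y^TBy<0$. But $y$ is a proper part of $v_\mu$ for large $\mu$, which contradicts $v_\mu\in T_B$. □

**Theorem 5** *Let $F$ be as in (2), with $B$ rational. Then $F$ is quasiconvex on $\mathbb R^n_+$ if and only if every integer matrix $A$ admits a finite test set. In that case $T_B$ is a test set.*

*Proof.* Let $F$ be quasiconvex, and let $z\in S\cap\delta\mathbb Z^n$ be nonoptimal. Among the integer vectors $v$ with $z+\delta v\in S$ and $F(z+\delta v)<F(z)$, choose a $\sqsubseteq$-minimal one. We show that $v\in T_B$. Put
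$$\Psi(y)=\delta L(z)\nabla F(z)^Ty+\delta^2y^TBy .$$
Let $y$ be a proper part of $v$; then so is $v-y$. By (3) and minimality, $\Psi(y)\ge0$, $\Psi(v-y)\ge0$ and $\Psi(v)<0$. Hence
$$2\delta^2y^TB(v-y)=\Psi(v)-\Psi(y)-\Psi(v-y)<0 .$$
Suppose that $y^TBy<0$. Then $\Psi(y)\ge0$ gives $\nabla F(z)^Ty>0$. On the other hand,
$$F(z+\delta(v-y))\ge F(z)>F(z+\delta v),$$
so $\nabla F^Ty$ is negative somewhere in $S$. This contradicts Lemma 1. Thus $T_B$ is a test set, and it is finite by Lemma 4.

Now let $F$ fail to be quasiconvex. By continuity, it fails on a segment with rational endpoints in $\mathbb R^n_{++}$. The restriction of $F$ to this segment is a nonconstant rational function with an interior maximum. Near that maximum, it is strictly increasing on one side and strictly decreasing on the other.

Choose rational points $y_0,y_1$ near the maximum, on opposite sides of it, with $F(y_1)<F(y_0)$. The segment $S=[y_0,y_1]$ is described by an integer matrix, and $y_0$ is a strict local minimum on it. There are arbitrarily small $\delta$ with $y_0,y_1\in\delta\mathbb Z^n$. Given a finite set $T$, no move in $\delta T$ improves $y_0$ when such a $\delta$ is small enough. □

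For the functions of [13] the test set can be chosen independently of the numerator and of the linear term. To see this, we apply the superadditivity argument of [14] to (5).

**Corollary 6** *The function $f$ is pseudoconvex if and only if every integer matrix $A$ admits a finite test set. If $f$ is regular, then $G$ is a test set.*

*Proof.* The first statement follows from Theorems 2 and 5. Let $f$ be regular, and let $z$ and $z+\delta v$ be feasible lattice points with $f(z+\delta v)<f(z)$. Write $v=\sum g_j$ as in (G), and take $\Phi$ from (5). The numbers $d^Tg_j$ are all nonnegative or all nonpositive, and the increments of a convex function are superadditive on such steps. Hence
$$0>\Phi(z+\delta v)\ge\sum_j\Phi(z+\delta g_j).$$
So $f(z+\delta g_j)<f(z)$ for some $j$. □

We turn to proximity. Define
$$\Lambda=(n-1)\max\left\{\frac{|(c^Th)(d^Tg)-(c^Tg)(d^Th)|}{|a^Tg|}:\ g,h\in C,\ (a^Tg)(d^Tg)>0\right\},$$
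with $\Lambda=0$ if there is no such pair, and set
$$\omega(\delta)=\sqrt{d_0^2+\Lambda\delta}-d_0\ \le\ \min\Big\{\frac{\Lambda\delta}{2d_0},\ \sqrt{\Lambda\delta}\Big\}.$$
These quantities depend on neither $b$ nor $c_0$. We say that $x$ and $z$ are *close* if
$$\|z-x\|_\infty\le\Delta\big(n\delta+\omega(\delta)\big)\qquad\text{and}\qquad|d^T(z-x)|\le nD\delta+\omega(\delta).\tag{6}$$

As in [5, 10], we decompose $z-x$ into circuits. The exchange inequality used there is not available for $f$. We compensate by selecting a circuit of extreme slope and estimating the error.

**Lemma 7** *Let $x$ be optimal for $P$, and let $z\in S$ not be close to $x$. Then there is $g\in C$ with $\delta g\sqsubseteq z-x$ such that $(a^Tg)(d^Tg)\le0$ or $f(z-\delta g)<f(z)$.*

*Proof.* Suppose that there is no such $g$; we prove (6). Write $z-x=\sum\lambda_jg_j$ as in (C). Call an index $j$ *long* if $\lambda_j\ge\delta$, and *short* otherwise. If all indices are short, (6) is immediate.

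Every long index satisfies $d^Tg_j\ne0$, $p_{g_j}>0$ and $f(z-\delta g_j)\ge f(z)$. Let $g=g_1$ maximize $q_{g_j}$ over the long indices, and write $p,q,K$ for $p_g,q_g,K_g$. Let $\sigma$ be the sign of $d^Tg$, so that $\sigma d^Tg_j\ge0$ for all $j$. Put
$$\theta_x=\theta(x),\qquad\theta_z=\theta(z),\qquad\bar\theta=\theta(z-\delta g).$$
Then $\sigma\theta_x\le\sigma\bar\theta<\sigma\theta_z$.

The direction $g$ is feasible at the optimal point $x$, so (1) gives $\sigma K(x)\le\sigma p\theta_x^2$. Again by (1),
$$0\ge f(z)-f(z-\delta g)=(\theta_z-\bar\theta)\Big(p-\frac{K(z)}{\theta_z\bar\theta}\Big),$$
so $\sigma K(z)\ge\sigma p\theta_z\bar\theta\ge\sigma p\bar\theta^2$. Subtracting the two inequalities, we get
$$p\,|\bar\theta^2-\theta_x^2|\le\sigma\big(K(z)-K(x)\big)=\sum_j\lambda_j\,\sigma(c-qd)^Tg_j .$$

A long index contributes $\lambda_j|d^Tg_j|(q_{g_j}-q)\le0$ to this sum. There are at most $n-1$ short indices, and each contributes at most
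$$\delta p\,\frac{|(c^Tg_j)(d^Tg)-(c^Tg)(d^Tg_j)|}{|a^Tg|}.$$
Therefore $|\bar\theta^2-\theta_x^2|\le\Lambda\delta$. Put $e=|\bar\theta-\theta_x|$. Both levels are at least $d_0$, so $e(e+2d_0)\le\Lambda\delta$, that is, $e\le\omega(\delta)$.

Since $|d^Tg_j|\ge1$ for long indices,
$$e=(\lambda_1-\delta)|d^Tg_1|+\sum_{j\ne1}\lambda_j|d^Tg_j|\ \ge\ \Big(\sum_{j\text{ long}}\lambda_j\Big)-\delta .$$
Hence $\sum_j\lambda_j\le n\delta+\omega(\delta)$, which gives the first inequality of (6). The second follows from $|d^T(z-x)|=e+\delta|d^Tg|$. □

**Theorem 8** *Let $f$ be pseudoconvex and not a pure ratio.*

*i) If $P$ and $P_\delta$ have optimal solutions, then they have a pair of optimal solutions satisfying (6).*

*ii) Suppose in addition that $f$ is regular and that $P_\delta$ is feasible. Then $P$ has an optimal solution if and only if $P_\delta$ has one. Every optimal solution of either problem is close to an optimal solution of the other.*

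*Proof.* Call a direction $g$ *monotone* if $(a^Tg)(d^Tg)\le0$. In form I we have $\alpha>0$, so this means $d^Tg=0$. For a monotone $g$, the derivative $\nabla f^Tg$ in the four forms is, respectively,
$$\frac{\nabla u^Tg}{\theta},\qquad a^Tg-\frac{\kappa}{\theta^2}d^Tg,\qquad\Big(\alpha-\frac\kappa{\theta^2}\Big)d^Tg,\qquad\Big(1+\frac\beta\theta\Big)a^Tg-\frac{\beta u}{\theta^2}d^Tg .$$
In each case its sign (positive, zero or negative) is constant on $\mathbb R^n_{++}$. If $f$ is regular, the sign is constant on $\mathbb R^n_+$. We call it the sign of $g$.

i) Let $x$ and $z$ be optimal for $P$ and $P_\delta$, and suppose that they are not close. Since $z$ is optimal, the circuit $g$ given by Lemma 7 is monotone. If its sign is nonnegative, replace $z$ by $z-\delta g$. Otherwise replace $x$ by $x+\delta g$. Optimality is preserved, and $\|z-x\|_1$ decreases by at least $\delta$. After finitely many steps the pair is close.

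ii) Let $x$ be optimal for $P$, and let $z$ be any feasible lattice point that is not close to $x$. Take $g$ from Lemma 7. If $g$ is monotone, its sign is nonnegative, because $g$ is a feasible direction at $x$. So in both alternatives $f(z-\delta g)\le f(z)$. Repeating the step, we reach a feasible lattice point that is close to $x$ and no worse than $z$. There are finitely many such points, so one of them is optimal for $P_\delta$.

Conversely, let $z$ be optimal for $P_\delta$. Write $S$ as the sum of a polytope and a cone with integer generators $r_i\ge0$. A monotone generator has nonnegative sign, since otherwise $z+\delta r_i$ would improve $z$. So the monotone generators can be omitted without changing the infimum. The remaining generators satisfy $a^Tr_i>0$ and $d^Tr_i>0$. On the resulting polyhedron, $N/\theta$ is bounded and $a^Tx$ has bounded sublevel sets. Hence $P$ has an optimal solution $x$.

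If $x$ is not close to $z$, Lemma 7 gives a monotone circuit $g$. Its sign is nonnegative by the optimality of $x$, and nonpositive by the optimality of $z$. Thus $x+\delta g$ is optimal for $P$. Repeating this step with $z$ fixed completes the proof. □

When $c$ is parallel to $d$, we have $\Lambda=0$, and the first bound in (6) is the classical $n\Delta\delta$ of [5, 10]. For a regular form IV with $\beta<0$, a bound independent of $b$ also follows from [10], since $-\log(-f)$ is separable and convex in $(u,\theta)$. The main new cases are form I and form IV with $\beta>0$. The next example shows that the term $\omega(\delta)$ is needed, with exactly the constant $\Lambda$.

**Example 9** Let $n\ge2$, let $\alpha>0$ be rational and let $0<\varepsilon<\delta$. Consider
$$f(x)=\alpha x_1+\frac{x_2+\dots+x_n+\alpha d_0^2}{x_1+d_0},\qquad S=\{x\in\mathbb R^n_+:\ x_j\ge\varepsilon\text{ for }j\ge2\}.$$
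Here $\Delta=1$, the circuits are the signed unit vectors, and $\Lambda=(n-1)/\alpha$. The real optimum has $x_j=\varepsilon$ for $j\ge2$ and $x_1=\omega(\varepsilon)$. Every lattice optimum has $z_j=\delta$ for $j\ge2$ and $|z_1-\omega(\delta)|<\delta$. As $\varepsilon\to0$, the distance between the optimal sets is at least $\omega(\delta)-\delta-o(1)$, while (6) bounds it by $\omega(\delta)+n\delta$.

Let $\pi_A(\delta)$ be the supremum of the $\ell_\infty$ distance between the optimal sets of $P$ and $P_\delta$, taken over all $b$ for which both sets are nonempty. The distance between two sets means the infimum over pairs of points.

**Theorem 10** *The following conditions are equivalent:*

*i) $f$ is pseudoconvex and not a pure ratio;*

*ii) $f$ is convex transformable on $\mathbb R^n_+$;*

*iii) for every integer matrix $A$ there is $\rho$ such that $\pi_A(\delta)\le\rho\delta$ for all $\delta>0$;*

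*iv) for every integer matrix $A$, $\pi_A(\delta)\to0$ as $\delta\to0$.*

*Proof.* Conditions i) and ii) are equivalent by Theorem 3. By Theorem 8, i) implies iii) with $\rho=\Delta(n+\Lambda/(2d_0))$. Clearly iii) implies iv). It remains to disprove iv) when i) fails.

Suppose that $f$ is not pseudoconvex. By Theorem 2 and the proof of Theorem 5, its restriction to some rational line has a strict local maximum in $\mathbb R^n_{++}$. Let $g$ be a primitive integer direction of this line. The restriction is not affine, so $d^Tg\ne0$, and in (1) we must have $p_g<0$ and $K_g<0$. Thus the restriction is strictly concave. It takes equal values at the points with $\theta=t$ and $\theta=K_g/(p_gt)$, which we call mirror points.

Fix a rational point $y$ of the line, near the maximum but different from it. Let $\delta\to0$ through values with $y\in\delta\mathbb Z^n$. The values of $\theta$ at the mirror points of $y-\delta g$, $y$, $y+\delta g$ have a second difference that is nonzero and $O(\delta^2)$. For small $\delta$ this difference is not an integer multiple of $\delta$. Hence one of the three points, say $z$, has a mirror point $z^*\notin\delta\mathbb Z^n$.

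Extend the segment $[z,z^*]$ slightly beyond $z^*$, to a point $x$, without adding a lattice point. For $S=[z,x]$, the unique real optimum is $x$ and the unique lattice optimum is $z$. Their distance is bounded away from zero. All these segments are described by one integer matrix, so iv) fails.

Suppose finally that $f$ is a pure ratio. The numbers $q_g$, for primitive integer $g$ with $d^Tg>0$, are dense in $\mathbb R$. Choose $g$ so that $q=q_g$ equals $f(y)$ for some $y\in\mathbb R^n_{++}$ and $q\ne c_0/d_0$. With $K=K_g$ we have
$$f=q+K/\theta,\qquad K(y)=0,\qquad K(0)\ne0 .$$
Extend $g$ to a basis of $\mathbb Z^n$. After a change of sign, another basis vector $h$ satisfies $\eta=(c-qd)^Th>0$.

For all $\delta$ outside a countable set, $K$ has no zero in $\delta\mathbb Z^n$. For such $\delta$, round $y$ to the lattice and shift it by a multiple of $\delta h$. This gives a lattice point $z=y+O(\delta)$ with $0<K(z)<\delta\eta$. Choose $\tau<\delta$ with $K(z)<\tau\eta$. For a small fixed $s_0>0$ and small $\delta$, the set
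$$S=\{z+sg-th:\ 0\le s\le s_0,\ 0\le t\le\tau\}$$
lies in the orthant. All these sets are described by one integer matrix.

The lattice points of $S$ have $t=0$ and $K>0$, so the lattice optimum has $s>s_0-\delta$. Every real optimum has $K<0$, and hence $s=0$. Again iv) fails. □

The following examples mark the limits of these results.

**Example 11** Put $\theta_i=x_i+1$ and $\delta=1$, and let $k$ be a large integer.

a) *A second ratio can destroy proximity.* Let $F=\theta_3W$, where $W=1+1/\theta_1+1/\theta_2$. On $\mathbb R^3_+$ we have $W\le3$. Along any line, the Cauchy–Schwarz inequality gives $W''\ge2W'^2/(W-1)\ge3W'^2/W$. With $s=\theta_3'/\theta_3$ and $w=W'/W$, it follows that
$$\frac{(F^2)''}{2F^2}=s^2+4sw+w^2+\frac{W''}{W}\ge(s+2w)^2 .$$
So $F$ is convex transformable and pseudoconvex. Impose $2x_1\le1$ and $x_3-x_2=k$. The real optimum has $\theta_2=\sqrt{3k/5}$, while an integer optimum has $|\theta_2-\sqrt{k/2}|<1$. The distance is unbounded in $k$.

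b) *A general quadratic numerator can destroy proximity.* Let $F=\theta_1+(x_2^2-x_3)/\theta_1$. By the computation in Theorem 3, the function $\exp((\theta+u/\theta)/2)$ is convex in $(\theta,u)$ for $\theta\ge1$. It is increasing in $u$, so $\exp(F/2)$ is convex. Impose $x_2\ge k+\frac12$ and $x_3\le k^2$. The real optimum has $\theta_1=\sqrt{k+1/4}$, while an integer optimum has $|\theta_1-\sqrt{2k+1}|<1$.

c) *A pseudoconvex sum of two ratios need not have a finite test set.* Let
$$F=\frac{\theta_1}{\theta_2}+\frac{2\theta_2}{\theta_1}=2\sqrt2+\frac{(\theta_1-\sqrt2\,\theta_2)^2}{\theta_1\theta_2}.$$
This is a convex function of one linear ratio, so it is pseudoconvex. Along the positive solutions of Pell's equation $\theta_1^2-2\theta_2^2=1$, the last numerator tends to zero. After a fixed integer move $v\ne0$ it tends to $(v_1-\sqrt2v_2)^2>0$, while the denominator changes by a factor tending to one. So no move from a given finite set improves a sufficiently large solution. Yet that solution is not optimal in a box containing the next one.

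## 4 Sequential methods

In this section $\delta=1$, and $f$ is regular and not a pure ratio. By Theorem 8, we may restrict attention to the case in which $P$ has an optimal solution. For an integer $k$, put
$$\zeta(k)=\min\{f(x):\ x\in S\cap\mathbb Z^n,\ d^Tx=k\},$$
with $\zeta(k)=+\infty$ if the level $k$ is infeasible. On a fixed level, $f$ is an increasing affine function of $u$, where we take $u=0$ in form III. Hence $\zeta(k)$ is found by solving one integer linear program.

For real variables, every local minimum of the level value function is global [13, Theorem 9]. For integer variables the corresponding statement requires a window of $D$ levels on each side.

**Theorem 12** *i) If $\zeta(k)<\infty$ and $\zeta(k)\le\zeta(k')$ whenever $|k'-k|\le D$, then $k$ is an optimal level for $P_1$.*

*ii) Let $k_1<k_2$ be feasible levels. Every block of $D$ consecutive integers in $[k_1,k_2]$ contains a level $k$ with $\zeta(k)\le\max\{\zeta(k_1),\zeta(k_2)\}$.*

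*Proof.* Statement i) follows from Corollary 6, since a move in $G$ changes the level by at most $D$.

For ii), let $z_1,z_2$ attain $\zeta(k_1),\zeta(k_2)$, and write $z_2-z_1=\sum g_j$ as in (G). Then $0\le d^Tg_j\le D$. Order the planar vectors $(d^Tg_j,\nabla u^Tg_j)$ by increasing slope, with the downward vertical ones first and the upward vertical ones last. They form a convex polygonal line, which lies on or below its chord.

Each point $y=z_1+g_1+\dots+g_i$ is feasible. It satisfies $u(y)\le u(\bar y)$, where $\bar y$ is the point of $[z_1,z_2]$ on the same level. By quasiconvexity,
$$f(y)\le f(\bar y)\le\max\{f(z_1),f(z_2)\}.$$
The levels of these points run from $k_1$ to $k_2$ in steps of at most $D$, so they meet every block. □

Theorem 8 confines the search to an interval of levels whose length does not depend on $b$. Theorem 12 allows us to bisect that interval.

**Step 0** Solve $P$, for instance by the methods of [4, 13]. If it has no optimal solution, STOP: $P_1$ has none. Otherwise let $x$ be optimal and go to Step 1.

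**Step 1** Minimize and maximize $d^Tz$ over the points $z\in S\cap\mathbb Z^n$ with $|d^T(z-x)|\le nD+\omega(1)$. If there is no such point, STOP: $P_1$ is infeasible. Otherwise let $I$ be the integer interval between the two values and go to Step 2.

**Step 2** If $|I|\le3D$, evaluate $\zeta$ on $I$ and STOP: the best level is optimal. Otherwise evaluate $\zeta$ on three consecutive blocks of $D$ levels, centered in $I$. Let $k$ be the best level of the middle block and go to Step 3.

**Step 3** If no level of the three blocks is better than $k$, STOP: $k$ is optimal. Otherwise keep only the part of $I$ on the side of the middle block where a better level was found, and go to Step 2.

**Theorem 13** *Let $f$ be regular and not a pure ratio. The algorithm finds an optimal solution of $P_1$ or shows that none exists. Besides solving $P$, it solves $O(D\log(1+n+\Lambda))$ integer linear programs. This bound is independent of $b$ and $c_0$.*

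*Proof.* By Theorem 8 ii), the stops in Steps 0 and 1 are correct, and the initial interval contains an optimal level. Its endpoints are feasible, so every middle block contains a feasible level by Theorem 12 ii). The stop in Step 3 is correct by Theorem 12 i).

Levels better than $k$ cannot occur on both sides of the middle block, since Theorem 12 ii) would then give one inside it. Hence $I$ always contains an optimal level, which justifies the stop in Step 2.

Initially $|I|\le2nD+2\sqrt\Lambda+1$. Each iteration uses at most $3D$ programs and, unless it stops, at least halves $|I|$. □

**Remark 14** The algorithm works with any upper bounds for $D$ and $\Lambda$, so $G$ need not be computed. For integer $a$ we have $\Lambda\le2n\|c\|_1\|d\|_1\Delta^2$.

To bound $D$, let $G_0$ be the Graver basis defined without the row $d^T$, and put $D_0=\max_{h\in G_0}|d^Th|$. If some $g\in G$ had $d^Tg>D_0$, its decomposition over $G_0$ would contain a term $h$ with $0<d^Th<d^Tg$. This term would be a proper part of $g$, which is impossible. Hence $D\le D_0$. When $A$ is totally unimodular, as in two-index transportation problems, $G_0\subseteq\{0,\pm1\}^n$ and so $D\le\|d\|_1$. Theorem 13 counts integer linear programs; it is not a bound on running time.

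**Example 15** Consider the regular function of form IV
$$f(x)=x_1+5x_2+\frac{x_1+5x_2+51}{x_1+x_2+1},\qquad S=\{x\in\mathbb R^2_+:\ x_1\le x_2\}.$$
The real optimum is $(\frac32,\frac32)$, on the level $k=3$, with value $24$. The Graver basis consists of $\pm(1,0)$, $\pm(0,1)$, $\pm(1,1)$ and $\pm(1,-1)$, so $D=2$. The best integer point of level $k$ is $(\lfloor k/2\rfloor,\lceil k/2\rceil)$, which gives the following values.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $\zeta(k)$ | $51$ | $33$ | $25$ | $53/2$ | $123/5$ | $85/3$ | $195/7$ |

Level $4$ is the best of the levels $2,\dots,6$, so $(2,2)$ is the integer optimum by Theorem 12. Level $2$ is better than both of its neighbors but is not optimal. Thus the window $D$ cannot be shortened in general.
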